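# A SHORT PROOF OF UNIQUENESS FOR THE CANDECOMP/PARAFAC DECOMPOSITION WITH CIRCULANT FACTORS UNDER KRUSKAL'S CONDITION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Goulart and Favier reduced the computation of a Candecomp/PARAFAC decomposition with square or tall complex circulant factors to a system of monomial equations. Their main theorem states that, if the factors are nonzero and satisfy Kruskal's condition, then the solution is unique up to scaling and a common cyclic shift. Their proof relies on Kruskal's uniqueness theorem and on its extension to higher orders. We give a short proof that assumes no uniqueness theorem and treats all orders $P\ge 3$ at once. Its main step is a single extremal argument on subspaces, based on the $e$-transform of additive number theory. It needs no permutation lemma, no matroid theory and no reduction of the order of the tensor.

**Key words.** Candecomp/PARAFAC decomposition, circulant matrices, monomial equations, Kruskal's condition, Hadamard product, $e$-transform

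**AMS subject classifications.** 15A69

## 1. Introduction

The Candecomp/PARAFAC decomposition (CPD) writes a tensor as a sum of outer products of vectors. It is useful for parameter estimation because these terms are often determined by the tensor. Goulart and Favier [4] studied the circulant-constrained CPD (CCPD), in which every matrix factor is circulant. They showed that a Fourier transform turns its computation into a system of monomial equations. Their main result [4, Theorem 3.8] says that, for nonzero factors satisfying Kruskal's condition, the solutions differ only by scaling and by a cyclic shift common to all factors.

The difficult part of that result is contained in the theorem it quotes, which is due to Kruskal [6] for order three and to Sidiropoulos and Bro [12] for higher orders. Several simpler proofs of the quoted theorem have been found. Stegeman and Sidiropoulos [14] and Landsberg [7] shortened the original argument, and Rhodes [11] gave an inductive one. Lovitz and Petrov [9] deduced the theorem from a splitting theorem, proved by ear decomposition of matroids. More recently, Blomenhofer and Lovitz [1] gave a geometric proof and Sivan [13] a spectral one.

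Here we prove the theorem of Goulart and Favier from first principles, for every order $P\ge3$ and for both square and tall factors. Following [9], we split the difference of two decompositions into minimal vanishing sums and count their terms. What must then be proved is a rank inequality for such sums, and this is the step that we simplify. A generic contraction turns it into a statement about Hadamard products of subspaces. That statement follows quickly from Dyson's $e$-transform [3], in the linear form used by Hou, Leung and Xiang [5] and by Mirandola and Zémor [10].

Section 2 gives the definitions. The proof is in §3, which also covers the symmetric case and compares the argument with earlier ones. Two examples in §4 show the role of the hypotheses, and §5 concludes.

*Notational conventions:* We use bold lowercase, bold capital and calligraphic letters for vectors, matrices and tensors, all over $\mathbb C$. The $n$th entry of $\mathbf v$ is $v_n$, the $n$th column of $\mathbf A$ is $\mathbf a_n$, and $\mathbf 1$ is the all-ones vector. The superscripts $T$ and $H$ indicate transposition and conjugate transposition. The symbols $\circ$ and $\odot$ stand for the outer and Hadamard (entrywise) products. For a subspace $V$, we write $\mathbf e\odot V=\{\mathbf e\odot\mathbf v:\mathbf v\in V\}$.

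## 2. Review of the CP decomposition

**2.1. Basic definitions.** Matrices $\mathbf A^{(p)}\in\mathbb C^{M_p\times R}$, $p=1,\dots,P$, are the factors of a CPD of $\mathcal T$ if

$$\mathcal T=[\![\mathbf A^{(1)},\dots,\mathbf A^{(P)}]\!]=\sum_{r=1}^{R}\mathbf a^{(1)}_r\circ\cdots\circ\mathbf a^{(P)}_r .$$

A nonempty finite family of tensors forms a *minimal vanishing sum* if it sums to zero and no nonempty proper subfamily does. A single zero tensor qualifies. Any finite family with zero sum can be partitioned into minimal vanishing sums: remove a smallest nonempty subfamily with zero sum, and repeat.

**2.2. Kruskal's condition.** The *k-rank* of a matrix with $R$ columns is the largest $k\le R$ for which any $k$ of its columns are linearly independent. Thus any $s$ columns span a space of dimension at least $\min(k,s)$. Factors with $R$ columns and k-ranks $k_1,\dots,k_P$ satisfy *Kruskal's condition* if $k_1+\dots+k_P\ge 2R+P-1$, that is,

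$$\sum_{p=1}^{P}(k_p-1)\ \ge\ 2R-1. \tag{2.1}$$

## 3. Uniqueness of a circulant-constrained CPD

We begin with the notation for circulant matrices. Let $\omega=\exp(2\pi i/M)$, and let $\mathbf F$ be the unitary $M\times M$ matrix with entries $\omega^{(l-1)(m-1)}/\sqrt M$. Let $\boldsymbol\Pi$ be the matrix that shifts the entries of a vector in $\mathbb C^M$ cyclically down by one place. Comparing columns shows that

$$\mathbf F^H\boldsymbol\Pi=\mathbf D\mathbf F^H,\qquad \mathbf D=\operatorname{diag}\big(1,\omega^{-1},\dots,\omega^{-(M-1)}\big). \tag{3.1}$$

**Definition 3.1.** *For $R\le M$, the $M\times R$ circulant matrix generated by $\mathbf c\in\mathbb C^M$ is $[\,\mathbf c\ \ \boldsymbol\Pi\mathbf c\ \cdots\ \boldsymbol\Pi^{R-1}\mathbf c\,]$. Its circulant completion is the $M\times M$ circulant matrix generated by $\mathbf c$.*

By (3.1), the completion equals $\mathbf F\operatorname{diag}(\boldsymbol\lambda)\mathbf F^H$, where $\boldsymbol\lambda=\sqrt M\,\mathbf F^H\mathbf c$. Hence $\boldsymbol\lambda$ lists its eigenvalues.

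### 3.1. General CCPD

Let $\mathcal T=[\![\mathbf C^{(1)},\dots,\mathbf C^{(P)}]\!]$, where $\mathbf C^{(p)}$ is the $M\times R$ circulant matrix generated by $\mathbf c^{(p)}$. Put $\boldsymbol\lambda_p=\sqrt M\,\mathbf F^H\mathbf c^{(p)}$, with entries $\lambda_{p,m}$.

**3.1.1. Derivation of the monomial equations.** From (3.1),

$$\sqrt M\,\mathbf F^H\mathbf C^{(p)}=[\,\boldsymbol\lambda_p\ \ \mathbf D\boldsymbol\lambda_p\ \cdots\ \mathbf D^{R-1}\boldsymbol\lambda_p\,]. \tag{3.2}$$

This matrix has the same k-rank as $\mathbf C^{(p)}$, because $\mathbf F$ is invertible. Let $\mathcal Y$ be obtained by applying $\mathbf F^H$ to every mode of $\mathcal T$. Then

$$M^{P/2}\,\mathcal Y=\sum_{r=0}^{R-1}(\mathbf D^r\boldsymbol\lambda_1)\circ\cdots\circ(\mathbf D^r\boldsymbol\lambda_P). \tag{3.3}$$

Written entry by entry, this is the system [4, (3.11)]:

$$y_{m_1,\dots,m_P}=M^{-P/2}\Big(\prod_{p=1}^P\lambda_{p,m_p}\Big)\sum_{r=0}^{R-1}\omega^{-r(m_1+\dots+m_P-P)}. \tag{3.4}$$

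A *solution* is a tuple $(\boldsymbol\mu_1,\dots,\boldsymbol\mu_P)$ of vectors in $\mathbb C^M$ that satisfies all these equations, for the same $\mathcal Y$, in place of $(\boldsymbol\lambda_1,\dots,\boldsymbol\lambda_P)$.

**3.1.2. Characterization of the solutions.** The following lemma is the main step. The substitution (3.6) in its proof is the $e$-transform, as in [5] and [10, Lemma 3.6].

**Lemma 3.2.** *Let $N\ge2$, and let $\mathbf w\in\mathbb C^N$ satisfy $\sum_{n\in S}w_n\ne0$ for every nonempty proper subset $S$ of $\{1,\dots,N\}$. Let $V_1,\dots,V_P$ be subspaces of $\mathbb C^N$, each containing $\mathbf 1$, such that*

$$\mathbf w^T\big(\mathbf v^{(1)}\odot\cdots\odot\mathbf v^{(P)}\big)=0\quad\text{for all }\mathbf v^{(1)}\in V_1,\ \dots,\ \mathbf v^{(P)}\in V_P. \tag{3.5}$$

*Then $\sum_{p=1}^P(\dim V_p-1)\le N-2$.*

*Proof.* Among all tuples of subspaces that satisfy the hypotheses for this $\mathbf w$ and have the given sum of dimensions, take one with $\dim V_1$ maximal. Since $\mathbf w\ne\mathbf 0$ and $\mathbf w^T$ vanishes on $V_1$, we have $\dim V_1\le N-1$. So it suffices to show that $V_p=\mathbb C\mathbf 1$ for each $p\ge2$.

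Fix $p\ge 2$. For $\mathbf e\in V_1$ without zero entries, put

$$V_1'=V_1+\mathbf e\odot V_p,\qquad V_p'=\{\mathbf b\in V_p:\ \mathbf e\odot\mathbf b\in V_1\}. \tag{3.6}$$

Both spaces contain $\mathbf 1$. Multiplication by $\mathbf e$ is injective and maps $V_p'$ onto $V_1\cap(\mathbf e\odot V_p)$, so $\dim V_1'+\dim V_p'=\dim V_1+\dim V_p$. For $\mathbf a\in V_1$, $\mathbf v\in V_p$ and $\mathbf b\in V_p'$, we have

$$(\mathbf a+\mathbf e\odot\mathbf v)\odot\mathbf b=\mathbf a\odot\mathbf b+(\mathbf e\odot\mathbf b)\odot\mathbf v .$$

Each term on the right is the product of a vector of $V_1$ and a vector of $V_p$. Hence (3.5) still holds with $V_1',V_p'$ in place of $V_1,V_p$. Maximality gives $V_1'=V_1$, that is, $\mathbf e\odot V_p\subseteq V_1$.

Now let $\mathbf v\in V_p$. After adding a multiple of $\mathbf 1$, we may assume that it has no zero entry. Taking $\mathbf e=\mathbf 1,\ \mathbf v,\ \mathbf v\odot\mathbf v,\dots$ in turn shows that all Hadamard powers of $\mathbf v$ lie in $V_1$. Therefore $\sum_n w_nf(v_n)=0$ for every polynomial $f$. Choose $f$ equal to $1$ at $v_1$ and to $0$ at every entry different from $v_1$. Then the $w_n$ sum to zero over the nonempty set $\{n:v_n=v_1\}$. This set must be all of $\{1,\dots,N\}$, so $\mathbf v\in\mathbb C\mathbf 1$. $\square$

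We next translate the lemma into tensor terms. The resulting inequality is due to Lovitz and Petrov, being a consequence of [9, Corollary 10].

**Lemma 3.3.** *Let $N\ge2$ and $\mathbf A^{(p)}\in\mathbb C^{M_p\times N}$. If the $N$ tensors $\mathbf a_n^{(1)}\circ\cdots\circ\mathbf a_n^{(P)}$ form a minimal vanishing sum, then $\sum_{p=1}^P(\operatorname{rank}\mathbf A^{(p)}-1)\le N-2$.*

*Proof.* For each nonempty proper subset $S$, the expression $\sum_{n\in S}\prod_p\mathbf u_p^T\mathbf a_n^{(p)}$ is a nonzero polynomial in $(\mathbf u_1,\dots,\mathbf u_P)$, since its coefficients are the entries of a nonzero tensor. Fix a point at which none of these finitely many polynomials vanishes. The numbers $w_n=\prod_p\mathbf u_p^T\mathbf a_n^{(p)}$ then satisfy the first hypothesis of Lemma 3.2. In particular, they are nonzero.

Let $\mathbf B^{(p)}$ have columns $\mathbf a_n^{(p)}/(\mathbf u_p^T\mathbf a_n^{(p)})$, and let $V_p$ be the column space of $\mathbf B^{(p)T}$. This space has dimension $\operatorname{rank}\mathbf A^{(p)}$ and contains $\mathbf B^{(p)T}\mathbf u_p=\mathbf 1$. Since the $N$ tensors sum to zero,

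$$\mathbf w^T\big(\mathbf B^{(1)T}\mathbf z_1\odot\cdots\odot\mathbf B^{(P)T}\mathbf z_P\big)=\sum_{n=1}^N\prod_{p=1}^P\mathbf z_p^T\mathbf a_n^{(p)}=0$$

for all $\mathbf z_1,\dots,\mathbf z_P$. So Lemma 3.2 applies. $\square$

We can now prove [4, Theorem 3.8], using the counting argument of [9, §5].

**Theorem 3.4.** *Let $P\ge3$ and $M\ge R>1$. Suppose that the $M\times R$ circulant matrices $\mathbf C^{(1)},\dots,\mathbf C^{(P)}$ are nonzero and satisfy Kruskal's condition (2.1). For every solution $(\boldsymbol\mu_1,\dots,\boldsymbol\mu_P)$ of (3.4), there exist $r\in\{0,\dots,R-1\}$ and $\alpha_1,\dots,\alpha_P\in\mathbb C$ with $\alpha_1\cdots\alpha_P=1$ such that*

$$\mu_{p,m}=\alpha_p\,\omega^{-r(m-1)}\lambda_{p,m}\qquad(1\le p\le P,\ \ 1\le m\le M). \tag{3.7}$$

*Proof.* For $0\le r<R$, put

$$\mathcal X_r=(\mathbf D^r\boldsymbol\lambda_1)\circ\cdots\circ(\mathbf D^r\boldsymbol\lambda_P),\qquad \mathcal Z_r=(\mathbf D^r\boldsymbol\mu_1)\circ\cdots\circ(\mathbf D^r\boldsymbol\mu_P).$$

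A nonzero circulant matrix has no zero column, so every $k_p\ge1$ and every $\mathcal X_r\ne0$. By (3.3), the $2R$ tensors $\mathcal X_r$ and $-\mathcal Z_r$ sum to zero. Partition them into minimal vanishing sums, and consider a part with $s$ terms $\mathcal X_r$ and $t$ terms $-\mathcal Z_r$.

If $s\le1$, then $t\ge1$, because the part is nonempty and no $\mathcal X_r$ is zero. If $s\ge2$, the $p$th matrix factor of the part contains $s$ columns of (3.2), so its rank is at least $\min(k_p,s)$. Lemma 3.3 and (2.1) then give

$$s+t-2\ \ge\ \sum_{p=1}^P\min(k_p-1,\,s-1)\ \ge\ \frac{s-1}{R-1}\sum_{p=1}^P(k_p-1)\ >\ 2(s-1),$$

where the second step uses $\min(a,b)\ge ab/(R-1)$ for $0\le a,b\le R-1$. Hence $t>s$ in this case.

So $t\ge s$ in every part, with equality only if $s=t=1$. Summed over all parts, both $s$ and $t$ give $R$. Therefore every part has $s=t=1$, and in particular $\mathcal Z_0=\mathcal X_r$ for some $r$.

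Comparing a nonzero mode-$p$ fiber on the two sides of this equality gives $\boldsymbol\mu_p=\alpha_p\mathbf D^r\boldsymbol\lambda_p$ for some $\alpha_p$, which is (3.7). Substituting back gives $\alpha_1\cdots\alpha_P=1$. $\square$

**Remark 3.5.** The assumption that the factors are nonzero is tacit in [4], where $R$ is regarded as the rank of $\mathcal T$. It follows from (2.1) when $P=3$. Stating it loses no valid case, since the conclusion is false whenever a factor is zero (Example 4.1).

**Remark 3.6.** The pairing of the terms used only the k-ranks and the absence of zero columns. The same argument therefore proves the uniqueness theorem of [6, 12] for arbitrary complex factors that satisfy (2.1) with $R>1$ and have no zero column.

### 3.2. Symmetric CCPD

Suppose now that all factors equal one circulant matrix $\mathbf C$, so that all $\boldsymbol\lambda_p$ equal one vector $\boldsymbol\lambda$. A *symmetric solution* is a vector $\boldsymbol\mu$ such that $(\boldsymbol\mu,\dots,\boldsymbol\mu)$ solves (3.4). The next statement contains the bound $PM$ of [4, Theorem 3.11] and the count in [4, Remark 3.12].

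**Corollary 3.7.** *Let $M\ge R>1$, and let the k-rank of $\mathbf C$ be at least $(2R-1)/P+1$. Then there are at most $PR$ symmetric solutions. If $M=R$, there are exactly $PM$.*

*Proof.* The hypothesis is (2.1). It forces $P\ge3$ and a k-rank of at least $2$. By Theorem 3.4, a symmetric solution satisfies $\boldsymbol\mu=\alpha_p\mathbf D^r\boldsymbol\lambda$ for all $p$. As $\boldsymbol\lambda\ne\mathbf 0$, the $\alpha_p$ have a common value $\alpha$, and $\alpha^P=1$. This leaves $PR$ candidates $\alpha\mathbf D^r\boldsymbol\lambda$. They are distinct, because the columns of (3.2) are pairwise independent. If $M=R$, then $\mathbf D^R$ is the identity. Substituting a candidate then only permutes the terms of (3.3), so each candidate is a solution. $\square$

### 3.3. Comparison with existing proofs

The argument in [4] becomes self-contained only when a proof of the Kruskal–Sidiropoulos–Bro theorem is added. The comparison is therefore with the proofs of that theorem.

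The proofs in [6, 14, 7] rely on Kruskal's permutation lemma. The one in [11] combines simultaneous diagonalization with an induction on $R$ and a case analysis. The one in [1] uses irreducible components of contraction varieties, two combinatorial lemmas, and a further step to match the permutations of the different modes. All of these treat order three, so that higher orders also need the reduction of [12]. The proof in [13], written over $\mathbb R$, treats every order by means of alternating contractions and a theorem of Lovász on generic sections of subspaces.

The closest proof, and the simplest that we know for arbitrary order, is that of Lovitz and Petrov [9]. We have kept their final count. To reach the rank inequality, they use four steps:

1. Matroid connectivity is shown to pass from product tensors to their factors [9, Proposition 5].
2. An induction reduces the order to two.
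3. An ear decomposition of a connected matroid is constructed [9, Lemma 7].
4. Two rank estimates are proved and combined by induction along the ears [9, Claims 8 and 9].

Lemmas 3.2 and 3.3 replace these four steps by one generic choice and one maximal choice. The only tools are the dimension formula for a sum of two subspaces, polynomial interpolation, and the fact that a nonzero polynomial is nonzero somewhere. The splitting theorem of [9] is more general than Lemma 3.3, as it covers all connected families over any field, but that generality is not needed here.

Mirandola and Zémor [10] use the transform (3.6) to prove an analogue of Kneser's addition theorem for Hadamard products of subspaces. Li and Liu [8] have applied that analogue to the related problem of minimal dependencies among powers of linear forms. We need neither the Kneser theorem nor the second half of its proof, which is a pigeonhole argument over the subalgebras of $\mathbb C^N$. It is avoided by choosing $\mathbf w$ at the outset with no vanishing proper subsum.

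## 4. Illustrative examples

The following examples show that neither of the two assumptions on the factors in Theorem 3.4 can be omitted.

**Example 4.1.** Suppose that a factor is zero, say $\mathbf C^{(P)}=\mathbf 0$. Then $\mathcal Y=0$. Any tuple with $\boldsymbol\mu_1=\mathbf 0$ and $\boldsymbol\mu_P\ne\mathbf 0$ solves (3.4) and violates (3.7). Inequality (2.1) alone does not exclude this case: for $P=4$ and $M=R=3$, three identity matrices and one zero matrix have k-ranks adding up to $9=2R+P-1$.

**Example 4.2.** Let $P=M=R=3$ and

$$\boldsymbol\lambda_1=(0,1,1)^T,\qquad\boldsymbol\lambda_2=(1,1,0)^T,\qquad\boldsymbol\lambda_3=(1,1,1)^T.$$

By (3.2), the k-ranks are $2,2,3$, so (2.1) fails by exactly one. The product $\lambda_{1,m_1}\lambda_{2,m_2}\lambda_{3,m_3}$ is nonzero only if $4\le m_1+m_2+m_3\le8$. The sum over $r$ in (3.4) is nonzero only if $3$ divides $m_1+m_2+m_3$. Hence every nonzero entry of $\mathcal Y$ has $m_1+m_2+m_3=6$.

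It follows that $\mu_{p,m}=\tau^{m-2}\lambda_{p,m}$ is a solution for every $\tau\ne0$. For $|\tau|\ne1$, the entries of $\boldsymbol\mu_3$ have different moduli, so this solution is not of the form (3.7). For unstructured factors, the sharpness of Kruskal's condition was established by Derksen [2].

## 5. Concluding remarks

We have given a self-contained proof of the theorem of Goulart and Favier: for nonzero square or tall circulant factors satisfying Kruskal's condition, the monomial equations determine the factors up to scaling and a common cyclic shift. The proof also explains the threshold in that condition. In a minimal vanishing sum of $N$ outer products, the $e$-transform transfers the whole quantity $\sum_p(\operatorname{rank}\mathbf A^{(p)}-1)$ to a single mode, where it cannot exceed $N-2$. Two decompositions supply $2R$ terms, and Kruskal's condition asks for exactly one more than $2R-2$.

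## REFERENCES

[1] A. T. Blomenhofer and B. Lovitz, *Border rank=rank for Kruskal tensors and a Kruskal's theorem for skew decompositions*, arXiv:2608.21562, 2026.

[2] H. Derksen, *Kruskal's uniqueness inequality is sharp*, Linear Algebra and its Applications, 438 (2013), pp. 708–712.

[3] F. J. Dyson, *A theorem on the densities of sets of integers*, Journal of the London Mathematical Society, 20 (1945), pp. 8–14.

[4] J. H. de M. Goulart and G. Favier, *An algebraic solution for the Candecomp/PARAFAC decomposition with circulant factors*, SIAM Journal on Matrix Analysis and Applications, 35 (2014), pp. 1543–1562.

[5] X.-D. Hou, K. H. Leung, and Q. Xiang, *A generalization of an addition theorem of Kneser*, Journal of Number Theory, 97 (2002), pp. 1–9.

[6] J. B. Kruskal, *Three-way arrays: rank and uniqueness of trilinear decompositions, with application to arithmetic complexity and statistics*, Linear Algebra and its Applications, 18 (1977), pp. 95–138.

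[7] J. M. Landsberg, *Kruskal's theorem*, arXiv:0902.0543, 2009.

[8] H. Li and X. Liu, *Sharp bounds for minimal dependencies of linear-form powers*, arXiv:2606.24349, 2026.

[9] B. Lovitz and F. Petrov, *A generalization of Kruskal's theorem on tensor decomposition*, Forum of Mathematics, Sigma, 11 (2023), e27. Statement numbers refer to arXiv:2103.15633.

[10] D. Mirandola and G. Zémor, *Critical pairs for the product Singleton bound*, IEEE Transactions on Information Theory, 61 (2015), pp. 4928–4937. Statement numbers refer to arXiv:1501.06419.

[11] J. A. Rhodes, *A concise proof of Kruskal's theorem on tensor decomposition*, Linear Algebra and its Applications, 432 (2010), pp. 1818–1824.

[12] N. D. Sidiropoulos and R. Bro, *On the uniqueness of multilinear decomposition of N-way arrays*, Journal of Chemometrics, 14 (2000), pp. 229–239.

[13] S. Sivan, *Polynomial-time tensor decomposition under the Kruskal condition and the Lovitz–Petrov generalization*, arXiv:2609.13693, 2026.

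[14] A. Stegeman and N. D. Sidiropoulos, *On Kruskal's uniqueness condition for the Candecomp/Parafac decomposition*, Linear Algebra and its Applications, 420 (2007), pp. 540–552.
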